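# How Many Halvings are Needed to Learn a Concept?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon showed that the deterministic and the randomized query complexity of a finite concept class $\mathcal C$ both lie between $h/2$ and $h\log|\mathcal C|$, where $h$ is the number of queries needed to halve a version space. We remove the dependence on $|\mathcal C|$ in two ways. First, for arbitrary query types, $(1+o(1))\,Lh\log h$ queries suffice, where $L$ is the Littlestone dimension. The leading constant is optimal. Second, for learning by membership queries, with or without equivalence queries, a randomized learner with $r$ queries can be turned into a deterministic learner with $O(d\,r\log^3 r)$ queries, where $d$ is the VC dimension. This is optimal up to a factor $\log^2 r$. For equivalence queries alone, such a conversion is impossible already in VC dimension two. As an application, we show that the largest deterministic complexity compatible with randomized complexity $r$ is $\Theta(r^2\log r)$ for equivalence queries, with or without membership queries. We count queries only and place no limit on computation.

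## 1 Introduction

In Angluin's model of exact learning [1], a learner has to single out an unknown target from a finite class $\mathcal C$ by asking queries. An adversary chooses the answers, which must be correct for the target. Simon [16] proposed to measure the difficulty of this task by the *halving complexity* $h$, the number of queries needed to rule out half of the concepts in the worst subclass of $\mathcal C$. Let DLC and RLC denote the deterministic and the randomized learning complexity. For every choice of query types, Theorem 3.1 of [16] states that

$$\frac h2<\mathrm{RLC}\le \mathrm{DLC}\le\lfloor\log|\mathcal C|\rfloor\cdot h. \tag{1}$$

Simon asked whether the gap in (1) can be removed.

The factor $\log|\mathcal C|$ also appears in the other classical bounds for query learning [11, 5, 4]. It can be arbitrarily wasteful: any number of singleton sets can be learned by one equivalence query with the empty hypothesis. For two query models, later work replaced this factor by means of the Littlestone dimension $L\le\log|\mathcal C|$. Chase and Freitag [8] proved the bound $O(L\cdot\mathrm{cdim})$ for equivalence and membership queries. Hanneke, Livni and Moran [9] proved the bound $O(L\cdot\mathrm{scdim}\cdot\log\mathrm{scdim})$ for equivalence queries alone. However, the consistency dimensions cdim and scdim measure the cost of ruling out *all* concepts instead of half of them. They can be much larger than both $h$ and RLC, so these results do not narrow the gaps in (1).

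We prove the following.

- For arbitrary query types, $\mathrm{DLC}\le Lh\,(\log h+2\log\log(2h)+11)$. The theorem behind this bound also contains the last inequality of (1). For equivalence queries and finite classes it implies the bound of [9]. There are classes on which our bound is asymptotically exact, while all the bounds quoted above are off by unbounded factors.

- For membership queries, with or without equivalence queries, $\mathrm{DLC}=O(d\cdot\mathrm{RLC}\cdot\log^3(2\,\mathrm{RLC}))$, where $d\le L$ is the VC dimension. For membership queries alone, (1) gives a quadratic relation between DLC and RLC, and quadratic gaps between deterministic and bounded-error learners do occur [2]. Our result makes the relation nearly linear on all classes of bounded VC dimension.

- For equivalence queries, with or without membership queries, $\mathrm{DLC}=O(\mathrm{RLC}^2\log(2\,\mathrm{RLC}))$, and this is tight. Without membership queries, a quadratic gap occurs in VC dimension two.

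Section 2 fixes the terminology. Section 3 proves the first result and its optimality. Section 4 describes the conversion of randomized learners into deterministic ones. Section 5 determines how much randomization can gain when equivalence queries are used.

## 2 Definitions and Notations

Throughout, $X$ is a finite instance space, $\mathcal C$ is a class of at least two concepts $X\to\{0,1\}$, and $\mathcal H\supseteq\mathcal C$ is the hypothesis class. We identify binary functions with subsets of $X$. The VC dimension of $\mathcal C$ is denoted by $d$, and $\log$ is the binary logarithm.

**Queries** A query model $\mathcal Q$ consists of finitely many queries, each with finitely many possible answers. The *answer set* of an answer $R$ to a query $Q$ is the set of concepts for which $R$ is correct. Every concept has at least one correct answer to every query. If the version space is $\mathcal V$, then answer $R$ reduces it to its intersection $\mathcal V[Q,R]$ with the answer set.

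A membership query (MQ) asks for the label of an instance. An equivalence query (EQ) presents some $H\in\mathcal H$. It is answered by YES if $H$ is the target, and otherwise by an instance on which $H$ and the target differ.

**Learning Complexity** Learning is complete when the version space has one element. Let $\mathrm{DLC}(\mathcal V)$ be the worst-case number of queries of the best deterministic learner that starts from $\mathcal V$. We assume that $\mathrm{DLC}:=\mathrm{DLC}(\mathcal C)$ is finite. Since a learner may begin with any query, every $Q$ has an answer $R$ such that $\mathcal V[Q,R]\neq\emptyset$ and

$$\mathrm{DLC}(\mathcal V[Q,R])\ge \mathrm{DLC}(\mathcal V)-1. \tag{2}$$

RLC is the optimal worst-case expected number of queries of a randomized learner. As in [14, 16], the adversary commits itself to the target in advance. It sees the queries but not the random bits of the learner.

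**Halving Complexity** Let $h$ be the least number such that, from every initial version space $\mathcal W\subseteq\mathcal C$ with $|\mathcal W|\ge2$, some deterministic strategy reaches a version space of size at most $|\mathcal W|/2$ within $h$ queries. This is the parameter $\mathrm{HC}^{\mathcal Q}_*(\mathcal C,\mathcal H)$ of [16]. We indicate the query model by a superscript only when necessary.

**Consistency Dimensions** The parameter cdim is the least $k$ such that every function outside $\mathcal H$ has a restriction to at most $k$ instances that agrees with no concept. Requiring the same of every partial function without an extension in $\mathcal H$ defines $\mathrm{scdim}\ge\mathrm{cdim}$ [5]. We use these parameters only for comparisons.

**Definition 2.1** *A* test *is a set of the form $\{C\in\mathcal C:C(x)=1\}$, or an answer set with at least two elements. A* test tree *is a binary decision tree whose inner nodes ask whether a concept belongs to a test.*

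1. *The* Littlestone dimension *$L$ is the largest depth of a complete test tree in which every leaf is reached by a concept.*
2. *A subclass is* $t$-separable *if some test tree of depth at most $t$ sends its members to distinct leaves. We write $\Pi(t)$ for the largest size of a $t$-separable subclass of $\mathcal C$.*

If $\mathcal Q\subseteq\{\mathrm{EQ},\mathrm{MQ}\}$, every test asks for the label of an instance. In this case $L$ is the usual parameter of Littlestone [13], and $\Pi$ is the thicket shatter function of Bhaskar [6]. In general, they are these two notions with the tests playing the role of instances. The Sauer–Shelah lemma for trees [6] therefore applies.

**Lemma 2.2** *For $t\ge L$, we have $\Pi(t)\le\sum_{i=0}^L\binom ti\le (et/L)^L$.*

## 3 Halving Complexity and Littlestone Dimension

**Theorem 3.1** *For every query model and all integers $j\ge1$ and $k\ge0$,*

$$\mathrm{DLC}>kh\quad\Longrightarrow\quad\Pi(1+jkh)\ge 2\,(2-2^{-j})^k. \tag{3}$$

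*Consequently,*

$$\mathrm{DLC}\le L\,h\,\bigl(\log h+2\log\log(2h)+11\bigr). \tag{4}$$

The idea is to apply halving to a small separable subclass instead of the whole version space. If the adversary survives the halving, then the remaining version space contains another separable subclass. Joining it with the eliminated concepts yields a larger one.

**Proof**

**Proof of Implication (3)** Fix $j$, and put $t_k=1+jkh$ and $n_k=2(2-2^{-j})^k$. We show by induction on $k$ that every $\mathcal V\subseteq\mathcal C$ with $\mathrm{DLC}(\mathcal V)>kh$ has a $t_k$-separable subclass of size at least $n_k$. For $k=0$, the class $\mathcal V$ contains two concepts, and one instance separates them.

Now let $\mathrm{DLC}(\mathcal V)>(k+1)h$. Suppose that $\mathcal W\subseteq\mathcal V$ is $t$-separable, where $t\ge t_k$ and $|\mathcal W|\ge2$. We claim that

$$\mathcal V\text{ has a }(t+h)\text{-separable subclass of size at least }|\mathcal W|/2+n_k. \tag{5}$$

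Run an optimal halving strategy for $\mathcal W$, but choose the answers according to (2), starting from $\mathcal V$. Stop as soon as at most half of $\mathcal W$ is consistent with the answers. This includes the case that none of $\mathcal W$ is consistent. All answers before the last one are legitimate in the halving game for $\mathcal W$, so we stop after $m\le h$ queries.

Let $\mathcal A_1,\dots,\mathcal A_m$ be the answer sets, and let $\mathcal V'=\mathcal V\cap\mathcal A_1\cap\dots\cap\mathcal A_m$. Then

$$\mathrm{DLC}(\mathcal V')>kh\qquad\text{and}\qquad|\mathcal W\setminus\mathcal V'|\ge|\mathcal W|/2.$$

In particular $|\mathcal V'|\ge2$, so each $\mathcal A_i$ is a test. By induction, $\mathcal V'$ has a $t_k$-separable subclass $\mathcal W'$ of size at least $n_k$. The disjoint union $\mathcal W'\cup(\mathcal W\setminus\mathcal V')$ is $(t+h)$-separable: the tests $\mathcal A_1,\dots,\mathcal A_m$ decide to which of the two parts a member belongs, and we continue with the tree for $\mathcal W'$ or the tree for $\mathcal W$. This proves (5).

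The induction hypothesis also provides a $t_k$-separable subclass of $\mathcal V$ of size at least $n_k\ge2$. Start from it and apply (5) repeatedly. After $i$ applications we have a $(t_k+ih)$-separable subclass of size at least $(2-2^{-i})n_k$. The case $i=j$ completes the induction.

**Proof of Inequality (4)** Let $K=\lceil\mathrm{DLC}/h\rceil$ and $u=K/L$, so that $\mathrm{DLC}\le uLh$. We may assume $u\ge3$. Apply (3) with $k=K-1$ and $j=\lceil u\rceil\le2u$. By Lemma 2.2,

$$(2-2^{-j})^{K}\le\Pi(jKh)\le(ejuh)^L .$$

Bernoulli's inequality gives $(2-2^{-j})^u\ge2^u(1-u2^{-j-1})\ge2^{u-1}$. Taking $L$-th roots above, we obtain

$$2^u/u^2\le4eh<11h.$$

Put $y=\log(2h)\ge1$ and $u_0=y+2\log y+10\le 11y$. Then

$$2^{u_0}/u_0^2\ge 2048\,hy^2/(121y^2)>11h.$$

The function $2^z/z^2$ increases for $z\ge3$. Hence $u<u_0$, which proves (4). •

To recover the last inequality of (1), use $\Pi(t)\le|\mathcal C|$ and let $j$ tend to infinity in (3). It follows that $\mathrm{DLC}>kh$ implies $|\mathcal C|\ge2^{k+1}$. For equivalence queries, Corollary 4.5 of [16] implies $h=O(\mathrm{scdim})$, so (4) also implies the bound of [9] for finite classes.

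We show next that the leading constant of (4) cannot be lowered. The construction is a random set system of the kind used by Komlós, Pach and Woeginger [12] in their lower bound for $\varepsilon$-nets.

**Theorem 3.2** *For every sufficiently large integer $m$ and every integer $\ell\ge1$, there are classes $\mathcal C\subseteq\mathcal H$ such that, for both $\mathcal Q=\{\mathrm{EQ}\}$ and $\mathcal Q=\{\mathrm{EQ},\mathrm{MQ}\}$,*

$$L\le\ell+O(\log(2\ell)),\qquad h\le m\ln2+O(\sqrt m),\qquad \mathrm{RLC}\le2m+L,$$

$$\mathrm{DLC}\ge T:=\lfloor(m-1)\,\ell\ln m\rfloor .$$

*The hidden constants are absolute. In particular, $\mathrm{DLC}\ge(1-o(1))\,Lh\log h$ as $\ell,m\to\infty$.*

**Proof** Put

$$g=3+\lceil\log\ell\rceil,\quad n=m^g,\quad N=m^{\ell+2g},\quad b=\ell+2g+1,\quad p=\frac{1-m^{-1/2}}m .$$

Note that $g\le3\ell$ and $n\ge m^3\ell$. Let $|X|=n$. Draw $N$ subsets of $X$, putting each instance into each set independently with probability $1/m$. Consider three properties.

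(i) *Every set has at least $pn$ elements.* By the Chernoff bound, this fails with probability at most $Ne^{-n/(2m^2)}\le\exp(7\ell\ln m-m\ell/2)$.

(ii) *Every $S\subseteq X$ with $|S|\le T$ is disjoint from one of the sets.* A random set avoids $S$ with probability at least $e^{-T/(m-1)}\ge m^{-\ell}$. So (ii) fails with probability at most $2^n\exp(-Nm^{-\ell})=2^ne^{-n^2}$.

(iii) *No $b$ instances lie together in more than $gb$ of the sets.* This fails with probability at most $n^b(Nm^{-b})^{gb+1}=1/m$.

For large $m$, the three probabilities add up to less than one, whatever $\ell$ is. Fix sets with all three properties and let $\mathcal C$ consist of them. Let $\mathcal H$ consist of all nonempty subsets of $X$.

**The bound on $L$** Suppose $L\ge b$. In a complete tree that witnesses the Littlestone dimension, follow the label 1 for $b$ steps. The $b$ instances on this path are distinct, and at least $2^{L-b}$ concepts contain all of them. By (iii), $L\le b+\log(gb)=\ell+O(\log(2\ell))$.

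**The bound on $h$** By (i), some instance $x$ belongs to at least a fraction $p$ of the current version space. Present the hypothesis $\{x\}$. The answer YES ends the game, and the counterexample $x$ shrinks the version space by a factor $1-p$ or better. Any other counterexample belongs to all remaining concepts. Their majority vote is then nonempty, and presenting it completes the halving. Thus $h\le\lceil(\ln2)/p\rceil+1$.

**The bound on RLC** Present $\{x\}$ for independent, uniformly random instances $x$ until the answer is not $x$. By (i), this takes at most $1/p\le2m$ queries on average. Unless the game is over, a positive example is now known. Continue with Littlestone's algorithm [13], which gives each instance a label that leaves a version space of maximal Littlestone dimension. Its hypotheses contain the known positive example, so they belong to $\mathcal H$. Each counterexample lowers the dimension, and $L$ further queries suffice.

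**The bound on DLC** Answer every membership query by 0 and every equivalence query by an element of the hypothesis. After $T-1$ queries, the answers only say that the target avoids a set $S$ of at most $T-1$ instances. By (ii), some concept $C$ avoids $S$. By (ii) again, some concept avoids both $S$ and a chosen element of $C$. So at least two concepts remain. •

**Example 3.3** Add a set $Y$ of more than $T$ new instances to this construction. Take as concepts all sets $C\cup\{y\}$ with $C\in\mathcal C$ and $y\in Y$, and as hypotheses all nonempty subsets of $X\cup Y$. The Littlestone dimension equals the optimal mistake bound with unrestricted hypotheses [13], and one extra mistake reveals $y$. So it grows by at most one. The other three bounds of Theorem 3.2 hold with the same proofs.

As $\ell,m\to\infty$, inequality (4) gives the correct value $\mathrm{DLC}=(1+o(1))T$, and it forces $L=(1+o(1))\ell$. The empty set is not a hypothesis, but it agrees with a concept on any $T$ instances. Hence $\mathrm{scdim}\ge\mathrm{cdim}>T$, and the bounds of [8, 9] are of order at least $\ell T$. The upper bound in (1) grows without limit with $|Y|$.

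## 4 Bounds on the Power of Randomization

The VC dimension cannot replace $L$ in (4). For instance, thresholds on a line with $2^k$ concepts have $d=1$ and $h\le2$, but they need $k$ membership queries. We now show that the VC dimension does control the other gap in (1), the one between RLC and DLC, provided that membership queries are available.

A *Monte Carlo learner with $q$ queries* asks $q$ queries and then names a concept. For every target and every adversary, it must name the target with probability at least $2/3$.

**Theorem 4.1** *Let $\mathcal Q=\{\mathrm{MQ}\}$ or $\mathcal Q=\{\mathrm{EQ},\mathrm{MQ}\}$. If there is a Monte Carlo learner with $q$ queries, then $\mathrm{DLC}=O(d\,q\log^3(2q))$. In particular,*

$$\mathrm{DLC}=O\bigl(d\cdot\mathrm{RLC}\cdot\log^3(2\,\mathrm{RLC})\bigr). \tag{6}$$

The deterministic learner simulates the Monte Carlo learner $A$ on all random seeds at once. It cannot afford to ask all the simulated queries, so it guesses their answers. A small fraction of the guesses may be wrong in every round. To keep these errors from accumulating, it checks the simulated runs at every dyadic time scale and cuts back the faulty ones. The recursive pattern of checking and rewinding resembles that of Schulman [15] for noisy communication. Here the checks are made with $\varepsilon$-nets.

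We use the $\varepsilon$-net theorem [10, 12] in the following form. For a set system of VC dimension $v\ge1$ on a finite probability space and $0<\eta\le1/2$, some set of $O((v/\eta)\log(1/\eta))$ points meets every member of the system whose measure exceeds $\eta$.

**Lemma 4.2** *Let $B$ be a random subset of $X$ with known distribution and with $|B|\le\ell$, where $\ell\ge1$. Let $0<\varepsilon\le1/2$. With $O(d(\ell/\varepsilon)\log(\ell/\varepsilon))$ membership queries, a deterministic learner can reach a version space in which any two concepts $C,C'$ satisfy*

$$\Pr[C\text{ and }C'\text{ differ somewhere on }B]\le\varepsilon .$$

**Proof** We may assume $E|B|>0$. Define a distribution on $X$ by $\nu(x)=\Pr[x\in B]/E|B|$. By Sauer's lemma, the symmetric differences $C\triangle C'$ form a system of VC dimension $O(d)$. Query an $(\varepsilon/\ell)$-net for this system. Two surviving concepts agree on the net, so $\nu(C\triangle C')\le\varepsilon/\ell$. The probability in question is at most $E|B|\cdot\nu(C\triangle C')\le\varepsilon$. •

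Let $\omega$ be the random seed of $A$. For convenience, let $A$ go on forever with some fixed membership query after naming its concept. A *history* is a sequence $(Q_1,R_1,\dots,Q_{k-1},R_{k-1},Q_k)$ that ends with an unanswered query.

**Definition 4.3** *A* script *$\alpha$ assigns answers other than YES to finitely many histories. It must be closed under prefixes: if $(Q_1,R_1,\dots,Q_k)$ is in its domain, then $\alpha(Q_1,R_1,\dots,Q_i)=R_i$ for all $i<k$.*

*The* run *of $A$ against $\alpha$ takes its answers from $\alpha$ until it reaches a history outside the domain. This history and its last query are called* pending. *If a script $\beta$ extends $\alpha$, the additional rounds completed in the run against $\beta$ are called* new.

Every answer in a script asserts a label for one instance. In particular, a counterexample $x$ to $H$ asserts the label $1-H(x)$. The answer is correct for $C$ exactly when $C$ has the asserted label.

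All probabilities below refer to $\omega$. The deterministic learner never draws a seed and uses only the distribution of the runs. Its own queries are called *real*, and the term "version space" refers to the answers to these. Once these answers are fixed, so are all scripts and concepts that the learner constructs. If a real query is answered by YES, learning is complete, and we disregard this case.

**Lemma 4.4** *Let $s\ge2$ be an integer and $\varepsilon=1/s$. For every $j\ge0$ there is a deterministic procedure $P_j$ that extends any given script $\alpha$ to a script $\beta$ with the following properties.*

1. *The number $Y$ of new rounds satisfies $Y\le2^j$ and $E[Y]\ge(1-(2j+1)\varepsilon)\,2^j$.*
2. *For every $C$ in the version space at the end of $P_j$, the probability that some new answer is wrong for $C$ is at most $\varepsilon$.*

*The procedure asks at most $f_j$ real queries, where*

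$$f_0=O(ds^2\log s),\qquad f_j=2f_{j-1}+O\bigl(d\,2^js\log(2^js)\bigr). \tag{7}$$

*It uses equivalence queries only if $A$ does.*

**Proof** We use induction on $j$.

**The procedure $P_0$** Let $w(H)$ be the probability that the pending query of the run against $\alpha$ is the equivalence query $H$. List the hypotheses with $w(H)>0$ in order of nonincreasing weight. Cut the list into consecutive groups $G_1,G_2,\dots$ of $s$ hypotheses each, where the last group may be smaller.

For $i\ge2$, choose a set $B_i$ of at most $s$ instances on which the members of $G_i$ are pairwise different.¹ To find it, keep adding an instance that separates two members not yet separated. Each addition increases the number of distinct restrictions.

First ask all hypotheses in $G_1$ as real queries. Then apply Lemma 4.2 with $\ell=s$ to the random set

$$B=\begin{cases}\{x\}&\text{if the membership query }x\text{ is pending},\\ B_i&\text{if a hypothesis from }G_i\text{ with }i\ge2\text{ is pending},\\ \emptyset&\text{otherwise.}\end{cases}$$

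Pick any $\hat C$ in the resulting version space. Obtain $\beta$ by answering the pending histories as follows.

- A membership query $x$ receives $\hat C(x)$.
- A hypothesis from $G_1$ receives its real counterexample.
- A hypothesis from $G_i$ with $i\ge2$ receives an instance of $B_i$ on which it differs from $\hat C$. If there is none, it remains unanswered.

Since $\alpha$ is closed under prefixes, every run gains at most one round. For $i\ge2$, at most one member of $G_i$ remains unanswered, and its weight is at most $w(G_{i-1})/s$. Summing over $i$ gives $E[Y]\ge1-\varepsilon$. A new answer can be wrong for a surviving concept $C$ only if $C$ and $\hat C$ differ on $B$, which has probability at most $\varepsilon$. The number of real queries is at most $s+O(ds^2\log s)$.

**The procedure $P_{j+1}$** Apply $P_j$ to $\alpha$ to obtain $\beta_1$. Then apply $P_j$ to $\beta_1$ to obtain $\beta_2$. Let $B$ be the set of instances whose labels are asserted in the new rounds of $\beta_2$ relative to $\alpha$. Then $|B|\le2^{j+1}$. Apply Lemma 4.2 to $B$, and pick any $\hat C$ in the resulting version space.

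From $\beta_2\setminus\alpha$, delete every entry whose answer is wrong for $\hat C$, together with all entries whose histories continue it. What remains of $\beta_2$ is a script $\beta$ that extends $\alpha$. Its new rounds are those of $\beta_2$ that precede the first new answer wrong for $\hat C$.

All new answers of $\beta$ are correct for $\hat C$. One of them can be wrong for a surviving concept $C$ only if $C$ and $\hat C$ differ on $B$. This proves property 2.

The concept $\hat C$ also belongs to the version spaces at the ends of both calls of $P_j$. By property 2 for these calls, a run is cut back with probability at most $2\varepsilon$. It then loses at most $2^{j+1}$ rounds. Hence

$$E[Y]\ge2\,(1-(2j+1)\varepsilon)\,2^j-2\varepsilon\,2^{j+1}=(1-(2j+3)\varepsilon)\,2^{j+1},$$

which is property 1. The recurrence (7) follows from Lemma 4.2. •

¹ Bshouty, Goldman, Hancock and Matar [7] use membership queries in a similar way to obtain counterexamples to all but one of several hypotheses.

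**Proof of Theorem 4.1** Put $J=\lceil\log(2q)\rceil$ and $s=24(J+1)$. The deterministic learner applies $P_J$ to the empty script and obtains a script $\beta$. By (7), the number of real queries is

$$f_J=O\Bigl(2^Jd\,s^2\log s+\sum_{j=1}^J2^Jd\,s\log(2^js)\Bigr)=O(d\,qJ^3).$$

We show that only one concept survives. Since $2^J\ge2q$, Markov's inequality for $2^J-Y$ gives

$$\Pr[Y<q]\le\Pr[2^J-Y\ge2^{J-1}]\le2(2J+1)\varepsilon.$$

Let $C$ be any concept in the final version space. Consider the adversary with target $C$ that follows $\beta$ whenever $\beta$ offers an answer correct for $C$, and otherwise gives some fixed correct answer. Its answers depend only on the history and not on the seed. So $A$ names $C$ against it with probability at least $2/3$.

With probability at least $1-(4J+3)\varepsilon>5/6$, the run against $\beta$ completes $q$ rounds and all its answers are correct for $C$. In this case its first $q$ rounds coincide with those against the adversary. Therefore the event

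"the run against $\beta$ completes $q$ rounds and names $C$"

has probability greater than $1/2$. These events are disjoint for different concepts $C$, so the final version space has only one element.

For (6), stop an optimal randomized learner after $\lceil4\,\mathrm{RLC}\rceil$ queries. By Markov's inequality, this yields a Monte Carlo learner. •

The factor $d$ and one of the logarithms in (6) are necessary.

**Corollary 4.5** *There is a constant $c$ with the following property. For $\mathcal Q=\{\mathrm{EQ},\mathrm{MQ}\}$ and $c\le v\le r$, there are classes with $d\le v$, $\mathrm{RLC}\le r$ and $\mathrm{DLC}=\Omega(v\,r\log r)$. The same holds for $\mathcal Q=\{\mathrm{MQ}\}$ if in addition $v\le r/\log r$.*

**Proof** Since $d\le L$, the first claim follows from Theorem 3.2 with $m=\lfloor r/3\rfloor$ and with $\ell$ a small constant fraction of $v$.

For the second claim, number the concepts of that class as $C_1,\dots,C_M$. Replace $C_i$ by $C_i\times\{1,\dots,i\}$ on the instance space $X\times\{1,\dots,M\}$. Each new concept is the intersection of a set from a system of VC dimension $O(\ell)$ with a threshold. By Sauer's lemma, the new VC dimension is $O(\ell)$.

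A randomized learner queries $(x,1)$ for random $x$ until it sees a 1. It then finds $i$ by binary search in the second coordinate. This takes at most $2m+\lceil\log M\rceil=2m+O(\ell\log m)$ queries on average, which is at most $r$ if the constant fraction is small enough. The adversary who always answers 0 still forces $T$ queries. •

## 5 An Application to Equivalence Queries

For membership queries alone, $\log|\mathcal C|\le\mathrm{RLC}$, so (1) gives $\mathrm{DLC}\le2\,\mathrm{RLC}^2$. With equivalence queries, $|\mathcal C|$ is not bounded in terms of RLC, and (1) gives no such relation. Theorem 3.1 yields the optimal one. We need the following lower bound, whose deterministic version is due to Auer and Long [3].

**Lemma 5.1** *If $\mathcal Q\subseteq\{\mathrm{EQ},\mathrm{MQ}\}$, then $\mathrm{RLC}\ge L\log(4/3)$.*

**Proof** Take a complete tree of depth $L$ that witnesses the Littlestone dimension, and select one concept for each leaf. The target will be a selected concept. The adversary answers a hypothesis by the first instance on the path of the target that the hypothesis misclassifies. If there is none, it gives any correct answer, and we do not count later queries.

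Fix the seed of the learner. Let $\mathcal U$ be a set of selected concepts that have produced the same play so far, for which counting has not stopped, and which lie below a common node of height $k$. Let $z(C)$ be the number of further counted queries for target $C$. We claim that, for every $t\ge0$,

$$\sum_{C\in\mathcal U,\ z(C)\le t}2^{-z(C)}\le(3/2)^k .$$

If the game is over, then $|\mathcal U|\le1$ and the claim holds. Otherwise we use induction on $t$, the sum being empty for $t=0$.

A membership query splits $\mathcal U$ into at most two parts, which gives the bound $\frac12\cdot2\cdot(3/2)^k$. A hypothesis that errs on the path above the node receives the same answer for all of $\mathcal U$, which gives the bound $\frac12(3/2)^k$.

For any other hypothesis, follow its labels from the node down to a leaf. The concepts that leave this path at step $i$ receive a common answer and lie below a node of height $k-i$. For the concept at the leaf, counting stops. So the sum is at most

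$$\frac12\Bigl(1+\sum_{i=1}^k(3/2)^{k-i}\Bigr)<(3/2)^k .$$

This proves the claim. Applied at the root with $t\to\infty$, it shows that the average of $2^{-z(C)}$ over the $2^L$ selected concepts is at most $(3/4)^L$. By Jensen's inequality, the average of $z(C)$ is at least $L\log(4/3)$. Now average over the seed and choose the worst target. •

**Corollary 5.2** *Let $\mathcal Q=\{\mathrm{EQ}\}$ or $\mathcal Q=\{\mathrm{EQ},\mathrm{MQ}\}$. As $r\to\infty$, the largest value of $\mathrm{DLC}$ over all $\mathcal C\subseteq\mathcal H$ with $\mathrm{RLC}\le r$ is $\Theta(r^2\log r)$.*

**Proof** For the upper bound, insert $h<2r$ from (1) and $L\le r/\log(4/3)$ into (4). For the lower bound, use Theorem 3.2 with $\ell=m$ equal to a small constant fraction of $r$. •

By Theorem 4.1, a gap of this size requires nearly linear VC dimension when membership queries are available. Without them, a quadratic gap is possible in constant VC dimension. As in the separation of [2], we hide the target in one of many blocks that are cheap to test at random and expensive to exclude with certainty.

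**Theorem 5.3** *For every $m\ge1$ there are classes $\mathcal C\subseteq\mathcal H$ with $d\le2$ and*

$$\mathrm{RLC}^{\mathrm{EQ}}\le3m,\qquad\mathrm{DLC}^{\mathrm{EQ},\mathrm{MQ}}\le3m,\qquad\mathrm{DLC}^{\mathrm{EQ}}\ge m^2 .$$

**Proof** Consider words over an alphabet of $2m$ letters. The instances are the pairs $(i,v)$, where $1\le i\le m$ and $v$ is a nonempty word of length at most $m$. We call $i$ the *block* of the instance. For a word $u$ with $0\le|u|\le m$ and a letter $a$, let

$$G_{i,u}=\{(i,v):v\text{ is not a prefix of }u\},\qquad F_{i,a}=\{(i,v):v\text{ ends with }a\}.$$

The class $\mathcal H$ consists of all these sets, and $\mathcal C$ consists of the sets $G_{i,w}$ with $|w|=m$.

**The VC dimension** Three shattered instances must lie in one block. The three patterns with a single 1 must come from concepts of this block, so any two of the three words are prefixes of a common word. Thus one of them, $v$, is a prefix of another one, $v'$. But then no concept contains $(i,v)$ and omits $(i,v')$. Hence $d\le2$.

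**The upper bounds** Let $G_{i,w}$ be the target. Once $i$ is known, $m$ equivalence queries suffice. Indeed, present $G_{i,u}$, where $u$ is the longest known prefix of $w$. Every counterexample reveals a longer prefix.

A randomized learner finds $i$ by presenting uniformly random sets $F_{i',a}$. With probability at least $1/(2m)$, we have $i'=i$ and the letter $a$ does not occur in $w$. Then $F_{i',a}\subseteq G_{i,w}$, so any counterexample is positive and reveals $i$. This takes at most $2m$ queries on average.

A deterministic learner with membership queries finds $i$ by querying two one-letter words in each block. At least one of the two is positive in block $i$, and both are negative elsewhere.

**The lower bound** The adversary keeps a word $u_i$ for each block, initially empty. Every hypothesis is a nonempty subset of one block $i$. If $|u_i|<m$, the hypothesis contains $(i,u_ia)$ for some letter $a$. The adversary returns this instance and replaces $u_i$ by $u_ia$. If $|u_i|=m$, it returns any element of the hypothesis.

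All these counterexamples are negative, so they are correct for every concept of every other block. After $m^2-1$ queries, some block $i$ has received fewer than $m$ of them. Then $|u_i|<m$, and all concepts $G_{i,w}$ such that $w$ begins with $u_i$ are consistent with all answers. There are at least two of these. •

Two questions remain open.

- Theorem 4.1 and Corollary 4.5 differ by a factor $\log^2\mathrm{RLC}$. What is the right power of the logarithm?
- For equivalence and membership queries, the bound $O(L\cdot\mathrm{cdim})$ of [8] is still smaller than (4) when $\mathrm{cdim}=o(h\log h)$. What is the optimal bound in terms of $L$, $h$ and cdim together?
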